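\documentclass[twocolumn,amsmath,amssymb,aps,prr]{revtex4-2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Minimal Targets in Resetting Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
``Where one restarts from limits where one can arrive.'' We show that this intuition can fail when the reward is collected at a deadline, and we determine by how much. We consider free diffusion on the unit torus of any fixed dimension, over a horizon no shorter than the diffusion time, with instantaneous resets chosen by a controller who observes the particle. We construct targets of arbitrarily small volume that can be occupied at the deadline with probability close to one, wherever the resetting location lies. For targets made of dyadic cells of side $1/L$, the smallest volume that allows success probability $1/2$ from every resetting location is $2^{-\sqrt{2j}}$, up to a factor $O(j)$, where $j=\log_2\log_2L$. When the resolution is unrestricted, we also find the exact leading price of resetting. For a reward of total weight $\alpha$ spread uniformly over a volume $\eps\to0$, and a cost $c$ per reset, the largest payoff that a target can guarantee from all resetting locations is $[\max(\alpha-c,0)+o(1)]/\eps$.
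\end{abstract}

\maketitle

Restarting is among the crudest ways of acting on a random system, and it is often an effective one. It makes the mean duration of a diffusive search finite \cite{EM11}, and it has been studied in many other settings \cite{EMS20}. Its limits are well understood when the goal is to arrive \emph{early}. Among protocols that ignore the state of the system, periodic restart minimizes the mean completion time \cite{PR17}, and universal bounds on its performance are known \cite{SB23}. When the state is observed, the optimal hitting time is a variant of the Gittins index \cite{DTW03}, which Janson and Peres computed for Brownian motion and a spherical target \cite{JP12}. Resetting at a boundary has also been optimized for rewards that accumulate in time \cite{DRR20,N26}.

Much less is known when the goal is to arrive \emph{on time}. De Bruyne and Mori \cite{DM} formulated resetting control over a finite horizon as a moving boundary problem. They applied it to a Brownian particle on the line, with a point reward of weight $\alpha$ collected at a deadline and a cost $c$ per reset. They found that resetting pays only if $\alpha>\sqrt{2\pi e}\,c\,x_f$, where $x_f$ is the distance from the target to the resetting location. Their controller thus depends on a resetting location that is well placed with respect to the target. This raises the question of whether the dependence is a limitation of resetting itself. Must every small target be out of reach from some resetting location?

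In this paper, we show that the answer is no, and we prove lower bounds that match our constructions. We consider a particle $X(t)$ that diffuses freely on the unit torus of dimension $d\ge1$. Equivalently, it moves in $\mathbb{R}^d$ and the reward is periodic. Time is measured in units where $2D=1$, so that the noise $W$ is a standard Brownian motion, and the deadline is any $t_f\ge1$. A \emph{policy} is a sequence of stopping times, almost surely finitely many in $[0,t_f]$, at which the particle jumps to the resetting location $z$. The policy may depend on $z$, on the whole past and on independent randomness, and it may reset at $t_f$ itself. We write $N$ for the number of resets. For a Borel target $A$ of volume $|A|=\eps>0$, we define
\begin{align}
S_A(z)&=\sup\ \Pro[X(t_f)\in A]\,,\\
J_A(z)&=\sup\Big\{\frac{\alpha}{\eps}\,\Pro[X(t_f)\in A]-c\,\E N\Big\}\,,
\end{align}
where $\alpha,c>0$ and the suprema run over all policies. Thus $J_A$ is the optimal payoff of Ref.~\cite{DM}, with the weight $\alpha$ spread over $A$ instead of being concentrated at a point. All our bounds hold for every initial position. The letter $C$ denotes positive constants that depend only on $d$.

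Two simpler problems suggest that a small target should always have bad resetting locations. If the resetting times are independent of the noise, the success probability is at most $C\eps$ for half of the locations $z$. If feedback is allowed but the reward is a discounted running one, there is a location $z$ for which resetting is useless, even when it is free. Both facts hold for every target (see Appendix~\ref{app:law}). Feedback and a deadline together behave differently.

We say that a target has \emph{resolution} $L$, where $L$ is a power of two, if it is a union of half-open dyadic cubes of side $1/L$. We set $j=\log_2\log_2L$.

\medskip
\noindent\textbf{Theorem 1.} \emph{In the above setting, let $L$ be large enough. There is a target $A$ of resolution $L$ such that, for every $z$, some policy with at most $\log_2L$ resets achieves}
\begin{equation}
|A|+\Pro[X(t_f)\notin A]\le C\,j\,2^{-\sqrt{2j}}\,.
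\label{eq:example}
\end{equation}
\emph{Conversely, every target of resolution $L$ and volume $\eps$ satisfies}
\begin{equation}
\int S_A(z)\,dz\le C\sqrt j\;2^{\sqrt{2j}}\Big(\sqrt j+\ln\frac1\eps\Big)\eps\,.
\label{eq:bound}
\end{equation}
\emph{Hence the least volume $\eps^*(L)$ of a target of resolution $L$ with $S_A(z)\ge1/2$ for all $z$ obeys}
\begin{equation}
\frac{1}{Cj}\,2^{-\sqrt{2j}}\le\eps^*(L)\le C\,j\,2^{-\sqrt{2j}}\,.
\label{eq:main}
\end{equation}

Equation~\eqref{eq:main} is our main result. It says that a target of volume $\eps$ can serve all resetting locations, but only if it is structured over $(1/\eps)^{(1/2+o(1))\log_2(1/\eps)}$ octaves of length, and that this many octaves suffice. Taking the union of the targets in Eq.~\eqref{eq:example} along a rapidly growing sequence of resolutions, and enlarging it slightly, we obtain an open set of arbitrarily small volume with $S_A(z)=1$ for every $z$. The optimal payoff at zero cost, seen as a function of $z$, therefore obeys no weak-type $L^p$ bound in terms of the final reward for any $p<\infty$. These targets play the role that Nikodym sets play for averages along lines \cite{N27}.

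We next ask how many resets are needed, and at which reward they become worth their cost.

\medskip
\noindent\textbf{Theorem 2.} \emph{In the same setting, let $0<\eta,\eps<1$. There is a target $A$ of finite resolution and volume at most $\eps$ such that, for every $z$, some policy achieves}
\begin{equation}
\Pro[X(t_f)\in A]\ge1-\eta\,,\qquad \E N\le\frac{1+\eta}{\eps}\,.
\label{eq:lottery}
\end{equation}
\emph{Conversely, for every target of volume $\eps$ there is a set of locations $z$, of volume at least $\eta/12$, at which all policies satisfy}
\begin{equation}
\Pro[X(t_f)\in A]\le\eps\,\big[(1+\eta)\,\E N+C_\eta\big]\,,
\label{eq:resets}
\end{equation}
\emph{where $C_\eta$ depends only on $\eta$ and $d$. Hence the best guaranteed payoff $J^*(\eps)=\sup_{|A|=\eps}\inf_zJ_A(z)$ obeys}
\begin{equation}
\lim_{\eps\to0}\eps\,J^*(\eps)=\max(\alpha-c,0)\,,
\label{eq:threshold}
\end{equation}
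\emph{and $J^*(\eps)$ remains bounded if $\alpha<c$.}
\medskip

On a suitable target, a reset to one fixed point is therefore worth as much as an independent uniform draw of the final position. To leading order, no target does better from all locations. The transition at $\alpha=c$ is the counterpart of the threshold of Ref.~\cite{DM} when the target is the best possible and the resetting location is the worst possible.

The mechanism behind both constructions is the following. Write the position as a word in a large base. As the deadline approaches, the remaining diffusion length shrinks, and the letters of the final position freeze one at a time, each taking a fresh random value. A reset overwrites all the frozen letters with those of $z$ and leaves the later ones undecided. A target is a test on words. Suppose that a test accepts a random word with probability $p$, and that for a random $z$ the controller passes it with probability $p(1+g)$. We call $g$ the gain. If two consecutive copies of the test must both be passed, the controller can help with either one, and the gain doubles while $p$ becomes $p^2$. If one out of many consecutive copies must be passed, $p$ grows back, and the gain is preserved as long as $pg\ll1$. Doubling the gain $g$ thus multiplies the length of the word by about $g$, so that a gain $2^m$ takes about $2^{m^2/2}$ letters. This is the origin of the exponent $\sqrt{2j}$. The alternation of AND and OR gates is borrowed from the amplification method of Moore and Shannon \cite{MS56} and Valiant \cite{V84}. The use of widely separated scales to imitate independent variables is classical in harmonic analysis (see, e.g., Ref.~\cite{B83}). The details are given in Appendices~\ref{app:game} and \ref{app:example}.

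To show that no other target does substantially better, we sort the trajectories by the time elapsed since their last reset. The law of the final position is then dominated by a \emph{subadditive} process, indexed by ranges of scales, whose conditional means are bounded. For additive processes, such a condition gives moment bounds that are independent of the number of steps. This is the content of Khasminskii's lemma \cite{K59} and of the John--Nirenberg inequality for processes with bounded jumps \cite{L22}. With subadditivity alone, we find that a factor of about $2^{\sqrt{2\log_2n}}$ appears over $n$ steps. This inequality is proved in Appendix~\ref{app:moments} and applied in Appendix~\ref{app:bound}. Theorem 2 is proved in Appendix~\ref{app:cost}.

To conclude, resetting with a deadline can reach an arbitrarily small target from every resetting location. We have determined what this requires, both in spatial resolution and in number of resets. The number of resets is modest, whereas the resolution is enormous, so that Eq.~\eqref{eq:bound} is a strong restriction for targets with a realistic range of scales. A factor of order $j^2$ remains between the two sides of Eq.~\eqref{eq:main}, and our two constructions use different targets. It would be interesting to find the full trade-off between resolution and number of resets, and to include external forces or an imprecise resetting location.

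\onecolumngrid
\appendix

\section{Law of the final position}
\label{app:law}

In this appendix, we collect estimates that hold for every policy. Let $\varphi_\tau$ be the heat kernel of the torus, that is, the periodized Gaussian of variance $\tau$ per coordinate, and let
\[
U(y,\tau)=\int_A\varphi_\tau(y'-y)\,dy'
\]
be the success probability of a free particle. We take $X$ to be right-continuous. The \emph{age} $\sigma$ is the time between the last reset and $t_f$, with $\sigma=\infty$ if there is no reset. For $\tau\le1$, let
\[
\omega(\tau)=\max\{|W(s)-W(t)|:\ t_f-\tau\le s,t\le t_f\}\,.
\]
This variable has the law of $\sqrt\tau\,\omega(1)$, and all its moments are finite.

Fix $0<\tau<\tau'\le1$ and let $H$ be the event that a reset occurs in $(t_f-\tau',t_f-\tau]$. If $\tau\le\sigma<\tau'$, then $H$ occurs and $X(t_f)=X(t_f-\tau)+W(t_f)-W(t_f-\tau)$. The last increment is independent of $H$ and of $X(t_f-\tau)$. Therefore
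\begin{equation}
\Pro[X(t_f)\in dy,\ \tau\le\sigma<\tau']\le\E\big[\one_H\,\varphi_\tau(y-X(t_f-\tau))\big]\,dy\,,
\qquad \dist(X(t_f-\tau),z)\le\omega(\tau')\ \text{ on }H\,.
\label{eq:age}
\end{equation}
Since $\varphi_1\le C$, the same argument gives
\begin{equation}
\Pro[X(t_f)\in A,\ \sigma\ge1]\le C\eps\,.
\label{eq:old}
\end{equation}

Let $\mathcal M(z)$ be the supremum of the averages of the periodic function $\one_A$ over balls centered at $z$. We use three standard facts \cite{S70}. First, $\one_A\le\mathcal M$ almost everywhere. Second, the integral of $\one_A$ against a nonnegative function $\psi$ that decreases radially about $z$ is at most $\|\psi\|_1\mathcal M(z)$. Third, the Hardy--Littlewood inequality holds on the torus:
\begin{equation}
|\{z:\mathcal M(z)>\Lambda\}|\le C\eps/\Lambda\,.
\label{eq:HL}
\end{equation}
If $|y-z|\le R\sqrt\tau$, the Gaussian centered at $y$ is bounded by $\psi(x)=(2\pi\tau)^{-d/2}\exp[-(|x-z|-R\sqrt\tau)_+^2/2\tau]$. Hence $U(y,\tau)\le C(1+R)^d\mathcal M(z)$. Taking $R=\omega(4\tau)/\sqrt\tau$ in Eq.~\eqref{eq:age}, we obtain
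\begin{equation}
\Pro[X(t_f)\in A,\ \tau\le\sigma<4\tau]\le C\,\mathcal M(z)\,,\qquad 0<\tau\le1/4\,.
\label{eq:octave}
\end{equation}

We can now justify the two facts quoted before Theorem 1. If the resetting times are independent of $W$, the success probability given these times is $U(z,\sigma)$ for $0<\sigma<\infty$, is $\one_A(z)$ for $\sigma=0$, and is at most $C\eps$ for $\sigma=\infty$. It is thus at most $\mathcal M(z)+C\eps$ for almost every $z$, and Eq.~\eqref{eq:HL} applies. For a running reward with discount rate $\beta>0$, let $z$ minimize the continuous function $V(y)=\int_0^\infty e^{-\beta\tau}U(y,\tau)\,d\tau$. The bounded process $e^{-\beta t}V(X(t))+\int_0^te^{-\beta s}\one_A(X(s))\,ds$ is a martingale between resets and cannot increase at a reset. No policy therefore earns more than free diffusion.

\section{From a game on words to diffusion}
\label{app:game}

In this appendix, we reduce both constructions to a discrete game. Fix a power of two $b\ge2$ and a length $M$. A \emph{test} is a set $F\subset\{0,\dots,b-1\}^M$, and its density is $p=|F|/b^M$. The player knows a reference word $u=u_1\dots u_M$ and holds a word $w$, which is initially empty. At step $k=1,\dots,M$, an independent uniform letter $v_k$ is appended to $w$. Having seen it, the player may reset, which replaces $w$ by $u_1\dots u_k$. The player wins if the final word belongs to $F$. For a given deterministic strategy, let $f(u)$ be the probability of losing and let $\bar f$ be its average over uniform $u$. Let $\nu\ge1$ bound the mean number of resets for every $u$.

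\medskip
\noindent\textbf{Lemma 1.} \emph{Let $0<\gamma<1$, let $B\ge4b$ be a power of two, and put $\delta=CMb/B$. There is a target $A$ of resolution $B^{4M+1}$ and, for every $z$, a policy with at most $M$ resets, such that}
\begin{equation}
|A|\le p+\bar f/\gamma+\delta\,,\qquad \Pro[X(t_f)\notin A]\le\gamma+\delta\,,\qquad \E N\le\nu+M\delta\,.
\end{equation}

\noindent\emph{Proof.} For a point $y$ with first coordinate $y_1$, let $\theta_k(y)\in[0,1)$ be the fractional part of $B^{4k}y_1$. Define the word $\xi(y)$ by $\xi_k(y)=\lfloor b\,\theta_k(y)\rfloor$ for $1\le k\le M$. These letters are disjoint groups of binary digits of $y_1$, so they are independent and uniform when $y$ is uniform. Call $y$ \emph{$k$-safe} if $\theta_k(y)$ modulo $1/b$ lies in $[1/B,\,1/b-1/B)$. Moving a $k$-safe point by less than $B^{-4k-1}$ does not change $\xi_k$. The points that are not $k$-safe have volume $2b/B$. We set
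\[
A=\{y:\xi(y)\in F\}\ \cup\ \{y:f(\xi(y))>\gamma\}\ \cup\ \{y:\ y\text{ is not $k$-safe for some }k\le M\}\,.
\]
This set has the stated resolution, and Markov's inequality gives the bound on its volume.

If $z\in A$, we reset once, at the deadline. Suppose now that $z\notin A$. Then $z$ is $k$-safe for all $k$, and $u=\xi(z)$ satisfies $f(u)\le\gamma$. Put $\tau_k=B^{-8k-4}$ and $t_k=t_f-\tau_k$ for $0\le k\le M$. For $k\ge1$, let $Z_k$ be the position just before $t_k$. The policy feeds the letter $v_k=\xi_k(Z_k)$ to the strategy, and resets at time $t_k$ exactly when the strategy resets at step $k$. It never resets at other times.

Given the past at time $t_{k-1}$, the variable $\theta_k(Z_k)$ is a Gaussian modulo one, with variance $B^{8k}(\tau_{k-1}-\tau_k)=B^4-B^{-4}\ge B$. By Fourier expansion, its density differs from $1$ by at most $2\sum_{l\ge1}e^{-2\pi^2l^2B}\le1/B$. The sequence $(\theta_k(Z_k))_{k\le M}$ is therefore within $M/B$, in total variation, of a sequence of independent uniform variables. It follows that the game is lost with probability at most $\gamma+M/B$, and that $\E N\le\nu+M^2/B$. Moreover,
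\[
\Pro[\omega(\tau_k)\ge B^{-4k-1}]=\Pro[\omega(1)\ge B]\le C/B\,.
\]
Outside an event of probability $CMb/B$, each $Z_k$ is thus $k$-safe and each $\omega(\tau_k)$ is less than $B^{-4k-1}$.

Assume that this holds, and let $r$ be the step of the last reset, with $r=0$ if there is none. For $k\le r$, the final position is within $\omega(\tau_r)\le\omega(\tau_k)$ of $z$, so its $k$th letter is $u_k$. For $k>r$, it is within $\omega(\tau_k)$ of $Z_k$, so its $k$th letter is $v_k$. Hence $\xi(X(t_f))$ is the final word of the game, and a win implies $X(t_f)\in A$. \hfill$\square$

\section{Derivation of Eq.~\eqref{eq:example}}
\label{app:example}

In this appendix, we build tests and strategies recursively. Here the reference word $u$ is uniformly random. Each strategy will win surely whenever $u\in F$. Its winning probability can then be written as $p(1+g)$, with a gain $g\ge0$. When a strategy is run on one block of a longer word, that block evolves exactly as in its own game, while each reset also overwrites all earlier blocks with those of $u$.

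\emph{One letter.} Take $F=\{0\}$ and reset if and only if $u_1=0$. This gives $p=1/b$ and $g=1-1/b$.

\emph{AND.} Take two consecutive blocks, and accept if both belong to $F$. Run the strategy on the first block. If the first block of $u$ belongs to $F$, run the strategy on the second block as well. The first block of $w$ then remains in $F$, whether or not it is overwritten. If the first block of $u$ does not belong to $F$, make no reset during the second block. The two cases contribute $p\cdot p(1+g)$ and $pg\cdot p$ to the winning probability. The new parameters are therefore
\begin{equation}
p'=p^2\,,\qquad g'=2g\,.
\label{eq:and}
\end{equation}

\emph{OR.} Take $r$ consecutive blocks, and accept if at least one belongs to $F$. Run the strategy on successive blocks until it wins, and never reset afterwards. If it loses on all blocks, then no block of $u$ belongs to $F$, so the final word is rejected. With $\Phi(x)=1-(1-x)^r$, we thus have $p'=\Phi(p)$ and $p'(1+g')=\Phi(p(1+g))$. The function $\Phi$ is concave on $[0,1]$, and it satisfies $\Phi(0)=0$, $\Phi(x)\le rx$ and $\Phi'(x)\ge r(1-rx)$. Consequently,
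\begin{equation}
rp\,(1-rp/2)\le p'\le rp\,,\qquad g\,[1-rp(1+g)]\le g'\le g\,.
\label{eq:or}
\end{equation}
Both operations preserve the property that the strategy wins whenever $u$ is accepted.

Fix $m\ge1$, let $b$ be the power of two in $[8m,16m)$, and put $h_i=2^{-i}/b$. We start from the one-letter test, with parameters $(p_0,g_0)$. For $i=0,\dots,m-1$, we apply an AND and then an OR of $r_i=\lfloor h_{i+1}/p_i^2\rfloor$ blocks. We claim that
\begin{equation}
h_i/2\le p_i\le h_i\,,\qquad 2^i(1-1/b)(1-2/b)^i\le g_i\le2^i\,.
\label{eq:rounds}
\end{equation}
This is true for $i=0$. If it is true for $i$, then $p_i^2\le h_{i+1}/4$, so that $\frac34h_{i+1}\le r_ip_i^2\le h_{i+1}\le\frac1{16}$. In addition,
\[
r_ip_i^2(1+2g_i)\le h_{i+1}(1+2^{i+1})\le2/b\,.
\]
Equations~\eqref{eq:and} and \eqref{eq:or} now give Eq.~\eqref{eq:rounds} for $i+1$. We also have $r_i\le2^{i+1}b$.

After $m$ rounds, $g_m\ge2^m[1-(2m+1)/b]\ge2^{m-1}$. The winning probability $s$ therefore satisfies $s\ge2^{m-1}p_m\ge1/(4b)$. We finish with an OR of $\lceil2m/s\rceil\le8mb$ blocks. The resulting test has
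\[
\bar f\le e^{-2m}\le4^{-m}\,,\qquad p\le\frac{3m}{s}\,p_m\le6m\,2^{-m}\,,\qquad M\le8mb\prod_{i=0}^{m-1}\big(2^{i+2}b\big)=8m\,b^{m+1}2^{m(m+3)/2}\,.
\]
We apply Lemma 1 with $\gamma=2^{-m}$, taking for $B$ the least power of two that is at least $4Mb\,2^m$. The volume and the failure probability are both at most $Cm2^{-m}$. The resolution $L_m=B^{4M+1}$ satisfies, for an absolute constant $C_1$,
\[
\log_2\log_2L_m\le\tfrac12m^2+m\log_2m+C_1m\le\tfrac12\,(m+\log_2m+C_1)^2\,.
\]
Given a large $L$, choose $m=\lfloor\sqrt{2j}-\log_2\sqrt{2j}-C_1\rfloor$. Then $L_m\le L$, so the target also has resolution $L$ and the policy makes at most $M\le\log_2L$ resets. Since $m2^{-m}\le Cj\,2^{-\sqrt{2j}}$, this proves Eq.~\eqref{eq:example} and the upper bound in Eq.~\eqref{eq:main}.

\section{Moments of subadditive processes}
\label{app:moments}

In this appendix, we prove the inequality behind the converse part of Theorem 1. We bisect the range of indices, as in the classical Rademacher--Menshov argument. The sharp exponent comes from using the bound on the first moment afresh at every level, while slowly raising the order of the moments that are propagated.

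\medskip
\noindent\textbf{Lemma 2.} \emph{Let $j\ge0$ be an integer, let $n=2^j$, and let $\mathcal F_0\subset\dots\subset\mathcal F_n$ be a filtration. For $0\le s<t\le n$, let $Y_{s,t}\ge0$ be $\mathcal F_t$-measurable, with}
\begin{equation}
Y_{s,t}\le Y_{s,r}+Y_{r,t}\quad(s<r<t)\,,\qquad \E[Y_{s,t}\,|\,\mathcal F_s]\le1\,,\qquad Y_{s,s+1}\le1\,.
\label{eq:hyp}
\end{equation}
\emph{Then $(\E\,Y_{0,n}^k)^{1/k}\le k\,q\,2^q$ for all integers $k\ge q\ge\sqrt{2j}+2$.}

\medskip
\noindent\emph{Proof.} For $0\le i\le j$, let $m_k(i)=\max_s\|\E[Y_{s,s+2^i}^k\,|\,\mathcal F_s]\|_\infty$. Splitting an interval at its midpoint, expanding the $k$th power and conditioning at the midpoint, we get
\begin{equation}
m_k(i+1)\le2m_k(i)+\sum_{l=1}^{k-1}\binom kl\,m_l(i)\,m_{k-l}(i)\,.
\label{eq:rec}
\end{equation}
For an integer $q\ge2$, say that level $i$ is \emph{$(K,q)$-bounded} if $m_k(i)\le(Kk)^{k-1}$ for all $k\ge q$. This property persists when $K$ or $q$ is increased. Suppose that it holds. Since $m_1(i)\le1$, H\"older's inequality between the orders $1$ and $q$ gives $m_l(i)\le(Kq)^{l-1}$ for $1\le l\le q$. Thus
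\[
m_l(i)\le(K\bar l\,)^{l-1}\quad\text{for all }l\ge1\,,\qquad\text{where }\bar l=\max(l,q)\,.
\]

Let $k=l+h\ge q$ with $l,h\ge1$. We claim that
\begin{equation}
\binom kl\,\bar l^{\,l}\,\bar h^{\,h}\le2^qk^k\,.
\label{eq:binom}
\end{equation}
The binomial theorem gives $\binom kl\,l^lh^h\le k^k$, so it suffices to bound $(\bar l/l)^l(\bar h/h)^h$ by $2^q$. If at most one of $l,h$ is less than $q$, this product is at most $\max_{x>0}(q/x)^x=e^{q/e}\le2^q$. If both are, it equals
\[
(q/k)^k\,(k/l)^l(k/h)^h\le(2q/k)^k\le2^q\,.
\]
Here we used that the binary entropy is at most $\ln2$, and that $(2q/k)^k$ decreases for $k\ge q$. This proves Eq.~\eqref{eq:binom}.

Since $\bar l\,\bar h\ge qk/2$, each term of the sum in Eq.~\eqref{eq:rec} is at most $2(Kk)^{k-1}\,2^q/(qK)$. Hence, for $k\ge q$,
\[
m_k(i+1)\le2(Kk)^{k-1}\Big[1+(k-1)\frac{2^q}{qK}\Big]\le(K'k)^{k-1}\,,\qquad K'=2^{1/(q-1)}\Big(1+\frac{2^q}{qK}\Big)K\,.
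\]
In other words, level $i+1$ is $(K',q)$-bounded. Starting from $K=q2^q$, we repeat this step $q-1$ times. Each step multiplies $K$ by at most $2^{1/(q-1)}(1+q^{-2})$, and
\[
(1+q^{-2})^{q-1}\le e^{1/(q+1)}\le1+1/q\,.
\]
So if some level is $(q2^q,q)$-bounded, the next $q-1$ levels are $((q+1)2^{q+1},q+1)$-bounded. Level $0$ is $(8,2)$-bounded, because $Y_{s,s+1}\le1$. By induction on $q$, all levels $i\le(q-1)(q-2)/2$ are $(q2^q,q)$-bounded. For $q\ge\sqrt{2j}+2$, these include level $j$. \hfill$\square$

\section{Derivation of Eq.~\eqref{eq:bound}}
\label{app:bound}

In this appendix, we apply Lemma 2 to the law of the final position. Refining the grid changes $j$ by less than one if we round it up to an integer, so we may assume that $L=2^n$ with $n=2^j$ and $j$ an integer. Let $\mathcal F_t$ be generated by the dyadic cubes of side $2^{-t}$, on the torus equipped with its volume measure.

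In each cube of side $2^{-n}$, pick any resetting location, together with any initial position and any policy. Then choose one of these cubes uniformly at random, independently of $W$, and run its policy. We bound the resulting success probability uniformly in the choices made. This bounds the upper Riemann sum of $S_A$, so no question of measurability arises. The random location $z$ lies within $\sqrt d\,2^{-n}$ of a uniform point. Therefore, for a cube $Q$ of side $2^{-s}\ge2^{-n}$ and a random radius $R$ independent of $z$,
\begin{equation}
\Pro[\dist(z,Q)\le R]\le C\,\E\,(2^{-s}+R)^d\,.
\label{eq:near}
\end{equation}

The ages $\sigma\ge1$ contribute at most $C\eps$, by Eq.~\eqref{eq:old}. If $\sigma<4^{-n}$, the final position is within $\omega(4^{-n})$ of $z$. Summing Eq.~\eqref{eq:near} over the cells of $A$ shows that these ages also contribute at most $C\eps$.

For $1\le k\le n$, let $\rho_k$ be the density of $X(t_f)$ restricted to the event $4^{-k}\le\sigma<4^{-k+1}$. It exists by Eq.~\eqref{eq:age}. Writing $Q_t(y)$ for the dyadic cube of side $2^{-t}$ that contains $y$, we define
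\[
Y_{s,t}(y)=\operatorname*{ess\,sup}_{y'\in Q_t(y)}\ \sum_{s<k\le t}\rho_k(y')\,.
\]
This function is $\mathcal F_t$-measurable. It is subadditive, because $Q_t(y)\subset Q_r(y)$ for $r<t$. Put $\tau=4^{-t}$. Comparing the periodized Gaussians term by term, we have $\varphi_\tau(y'-x)\le C\varphi_{2\tau}(y-x)$ for all $x$ and all $y'\in Q_t(y)$. Equation~\eqref{eq:age}, applied once to the whole range of ages $[4^{-t},4^{-s})$, thus gives
\[
Y_{s,t}(y)\le C\,\E\big[\one_H\,\varphi_{2\tau}(y-X(t_f-\tau))\big]\,.
\]
Let $\zeta$ be an independent centered Gaussian vector of variance $2\tau$ per coordinate. Integrating over a dyadic cube $Q$ of side $2^{-s}$ and using Eq.~\eqref{eq:near}, we find
\[
\int_QY_{s,t}\le C\,\Pro\big[H,\ X(t_f-\tau)+\zeta\in Q\big]\le C\,\Pro\big[\dist(z,Q)\le\omega(4^{-s})+|\zeta|\big]\le C\,|Q|\,.
\]
Hence $\E[Y_{s,t}\,|\,\mathcal F_s]\le C$, with a constant independent of $t-s$. Since a dyadic cube has $2^d$ children, this also gives $Y_{s,s+1}\le2^dC$. After division by a constant, $Y$ therefore satisfies Eq.~\eqref{eq:hyp}.

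Take $q=\lceil\sqrt{2j}\rceil+2$ and $k=\max(q,\lceil\ln(1/\eps)\rceil)$. H\"older's inequality and Lemma 2 yield
\[
\Pro[X(t_f)\in A]\le C\eps+\int_AY_{0,n}\le C\eps+C\,\eps^{1-1/k}\,k\,q\,2^q\le C\,\eps\,k\,q\,2^q\,,
\]
which is Eq.~\eqref{eq:bound}. The right-hand side of Eq.~\eqref{eq:bound} increases with $\eps$ on $(0,1]$. At $\eps=2^{-\sqrt{2j}}/(C_2j)$, with $C_2\ge1$, it is at most $C(1+\ln C_2)/C_2$, which is less than $1/2$ for a large constant $C_2$. This proves the lower bound in Eq.~\eqref{eq:main}.

\section{Derivation of Eqs.~\eqref{eq:lottery}--\eqref{eq:threshold}}
\label{app:cost}

In this appendix, we prove Theorem 2, beginning with the construction. The test is a nested form of the address function of Boolean complexity. Let $b$ be a power of two and let $p\in(0,1)$ be a multiple of $1/b$. The test $F_0$ has one letter, which it accepts if it is less than $pb$. A word for $F_{h+1}$ consists of a \emph{selector} letter followed by $b$ blocks, numbered $0,\dots,b-1$. It is accepted if the block named by the selector belongs to $F_h$. Every $F_h$ has density $p$.

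Consider the game for $F_m$. Following the selectors of $u$ gives nested blocks $I_m\supset I_{m-1}\supset\dots\supset I_0$. Call a level $h\ge1$ \emph{late} if the selector of $u$ in $I_h$ equals $b-1$. The strategy makes one trial at each late level, in decreasing order of $h$, until a trial succeeds.

A trial begins with a reset at the step just before $I_h$, which is omitted if $h=m$. The word $w$ then agrees with $u$ before $I_h$. In the absence of further resets, its acceptance is therefore decided by its letters in $I_h$. The player reads fresh letters up to the end of block $b-2$ of $I_h$. The trial succeeds if the fresh selector is less than $b-1$ and the block it names is accepted. This has probability $\kappa=(1-1/b)\,p$, and the player then wins by never resetting again. If the trial fails, the block $I_{h-1}$ is still entirely unread, so all lower late levels remain available.

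Different trials use disjoint fresh letters and are therefore independent. We may thus take $\nu=1/\kappa$. For uniform $u$, the number of late levels is binomial with parameters $m$ and $1/b$, which gives $\bar f\le(1-\kappa/b)^m$. Choose $b$ and $p<\eps$ such that $1/\kappa<(1+\eta)/\eps$, and set $\gamma=\eta/2$. Taking first $m$ and then $B$ large in Lemma 1 proves Eq.~\eqref{eq:lottery}.

We turn to Eq.~\eqref{eq:resets}. Put $\lambda=(1+\eta)\eps$ and $\lambda'=(1+\eta/2)\eps$. Call the range of ages $[4^{-k},4^{-k+1})$, with $k\ge1$, \emph{favorable} for $z$ if it contains some $\tau$ with $U(z,\tau)>\lambda$. We first show that many locations have a bounded number of favorable ranges.

Let $z$ be uniform and let $\widetilde W$ be an independent Brownian motion started at zero. The process $z+\widetilde W(\tau)$ is stationary and reversible. As in Rota's argument \cite{R62},
\[
\Gamma(\tau)=U(z+\widetilde W(\tau),\tau)=\E\big[\one_A(z)\,\big|\,z+\widetilde W(s),\ s\ge\tau\big]
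\]
is then a reverse martingale of mean $\eps$, continuous for $\tau>0$. Doob's inequality gives
\begin{equation}
\Pro\Big[\sup_{0<\tau\le1}\Gamma(\tau)\le\lambda'\Big]\ge1-\frac{\eps}{\lambda'}\ge\frac\eta3\,.
\label{eq:doob}
\end{equation}
Now fix $z$ and $\tau$ with $U(z,\tau)>\lambda$. The form of the Gaussian kernel and the inequality $\cosh\ge1$ imply
\[
U(z+y,\tau)+U(z-y,\tau)\ge2\,e^{-|y|^2/2\tau}\,U(z,\tau)\,.
\]
If $|y|^2\le2\tau\ln(\lambda/\lambda')$, one of the two terms on the left therefore exceeds $\lambda'$. By symmetry,
\[
\Pro[\Gamma(\tau)>\lambda'\,|\,z]\ge\chi\,,\qquad\chi=\tfrac12\,\Pro\big[|\widetilde W(1)|^2\le2\ln(\lambda/\lambda')\big]>0\,,
\]
and $\chi$ depends only on $\eta$ and $d$. Choose $r$ with $(1-\chi)^r\le\eta/12$. If $\tau_1,\dots,\tau_r$ have successive ratios at least $\Lambda$, the Gaussian vectors $\widetilde W(\tau_i)/\sqrt{\tau_i}$ have correlations at most $\Lambda^{-1/2}$. For large $\Lambda=\Lambda(\eta,d)$, their joint law is within $\eta/12$, in total variation, of that of independent vectors. If $z$ has more than $n_\eta=r(\lceil\log_4\Lambda\rceil+1)$ favorable ranges, such times can be chosen with $U(z,\tau_i)>\lambda$ for all $i$. The event in Eq.~\eqref{eq:doob} then has conditional probability at most $\eta/6$. It follows that the locations with at most $n_\eta$ favorable ranges have volume at least $\eta/6$. By Eq.~\eqref{eq:HL}, a subset of them of volume at least $\eta/12$ also satisfies $\one_A(z)\le\mathcal M(z)\le C\eps/\eta$.

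Fix such a location and any policy, with resetting times $T_1,T_2,\dots$. By Eqs.~\eqref{eq:old} and \eqref{eq:octave}, the age $0$, the ages $\sigma\ge1$ and the favorable ranges together contribute at most $C(n_\eta+1)\eps/\eta$ to the success probability. Any other success requires that, for some $i$, the time $t_f-T_i$ lies in a range that is not favorable and $z+W(t_f)-W(T_i)\in A$. By the strong Markov property, this has probability at most $\lambda\,\Pro[T_i\le t_f]$ for each $i$. The sum over $i$ is $\lambda\,\E N$, which proves Eq.~\eqref{eq:resets}.

Finally, we enlarge the target of Eq.~\eqref{eq:lottery} to volume exactly $\eps$, and we use Eq.~\eqref{eq:resets} to bound $\E N$ from below. Since $J_A\ge0$, we obtain
\[
\max\big[\alpha(1-\eta)-c(1+\eta),\,0\big]\ \le\ \eps J^*(\eps)\ \le\ \max\Big[\alpha-\frac{c}{1+\eta},\,0\Big]+c\,C_\eta\,\eps\,.
\]
Letting $\eps\to0$ and then $\eta\to0$ gives Eq.~\eqref{eq:threshold}. If $\alpha<c$, a fixed $\eta$ with $\alpha(1+\eta)\le c$ gives $J^*(\eps)\le c\,C_\eta$.

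\end{document}
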